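# ON THE OPTIMAL RATES OF THE SMOOTHED FORWARD-BACKWARD ALGORITHM FOR NULL-POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When neither of two maximal monotone operators is cocoercive, the forward-backward algorithm can be run after replacing one of them by its Yosida approximation. We determine how fast the iterates can then converge, over all smoothing parameters and all stepsizes in the usual range. We assume that the operator to be smoothed is bounded, that the solution set is nonempty and bounded, and that the sum satisfies an error bound with exponent $\eta\in(0,1]$. If the number $N$ of steps is known, the best worst-case distance to the solution set has exact order $(\log N/N)^{\eta/2}$. The lower bound holds in $\mathbb R^3$ and covers adaptive parameters. A single parameter sequence can guarantee $O(k^{-\eta/4})$ at every step $k$, but none can guarantee $o(k^{-\eta/4})$. If the error bound is replaced by boundedness of the domain, the optimal residual has order $\sqrt{\log N/N}$.

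**Keywords.** Maximal monotone operator; Forward-backward algorithm; Yosida approximation; Error bound; Lower bound.

**2020 Mathematics Subject Classification.** 47H05, 49J53, 65K15.

## 1. INTRODUCTION AND PRELIMINARIES

In what follows, $H$ and $H'$ are real Hilbert spaces and $N_K$ is the normal cone to a closed convex set $K$. For a maximal monotone operator $C$ and $\lambda>0$, we write $J_\lambda^C=(I+\lambda C)^{-1}$ for the resolvent and $C_\lambda=(I-J^C_\lambda)/\lambda$ for the Yosida approximation. A mapping $A$ is $\tau$-cocoercive if $\langle Ax-Ay,x-y\rangle\ge\tau\|Ax-Ay\|^2$ for all $x,y$. It is firmly nonexpansive if this holds with $\tau=1$.

Let $B$ and $C$ be maximal monotone on $H$ and $H'$, and let $T:H\to H'$ be linear with $\|T\|\le1$. We consider the problem
$$\text{find }x^*\in H\text{ such that }0\in Mx^*,\qquad M:=B+T^*CT. \tag{1.1}$$
Its solution set is $\Omega$, and $d(x):=\operatorname{dist}(x,\Omega)$.

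Moudafi [1] studied the forward-backward algorithm for $0\in(A+B)x$ with $A$ cocoercive. Under the error bound
$$d(x)\le\sigma\|x-J_1^B(x-Ax)\|^\eta, \tag{1.2}$$
he obtained linear convergence for $\eta=1$ and $d(x_k)=O(k^{-\eta/(2-2\eta)})$ for $\eta<1$. In his Remark 3.1 he proposed to treat two general operators by smoothing one of them, following Mahey and Tao [2]. Smoothing moves the solutions, so the smoothing parameter should be allowed to vary. This leads to
$$x_{k+1}=J^B_{\gamma_k}(x_k-\gamma_kA_{\lambda_k}x_k),\qquad A_\lambda:=T^*C_\lambda T. \tag{1.3}$$
Since $A_\lambda$ is $\lambda$-cocoercive, we call the parameters *admissible* if $0<\gamma_k\le2\lambda_k$ for all $k$.

We ask how much of the rates of [1] survives for (1.3). Fix $\eta\in(0,1]$ and $\sigma,\delta,D>0$. Let $\mathcal P$ be the class of problems, together with starting points, such that:

- **(H1)** $\operatorname{dom}C=H'$, $x_0\in\operatorname{dom}B$, and $\|c\|\le1$ whenever $c\in C(Tx)$ and $x\in\operatorname{dom}B$;
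- **(H2)** $\Omega\neq\emptyset$ and $\|x_0-x^*\|\le D$ for all $x^*\in\Omega$;
- **(H3)** $d(x)\le\sigma\|w\|^\eta$ whenever $w\in Mx$ and $\|w\|\le\delta$.

The constant $1$ in (H1) is a normalization: dividing $B,C$ by $G>0$ and multiplying $\gamma_k,\lambda_k$ by $G$ leaves the iterates unchanged. Thus $C$ may be the subdifferential of any Lipschitz convex function. Hypothesis (H3) is the growth condition used by Luque [3]. It follows from (1.2) when $A=T^*CT$ is single-valued, and it holds with $\eta=1$ when $M$ is strongly monotone.

We prove two sharp results on $\mathcal P$.

1. For a given large $N$, the smallest worst-case value of $d(x_N)$ lies between $\frac{\sigma}{100}(\log N/N)^{\eta/2}$ and $2\sigma(\log N/N)^{\eta/2}$ (Propositions 2.3 and 3.1).
2. For one parameter sequence that must serve at every step, the optimal worst-case rate is $k^{-\eta/4}$ (Propositions 2.4 and 3.2).

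In particular, the linear rate of [1] becomes $\sqrt{\log N/N}$ if the stopping time is known, and $k^{-1/4}$ if it is not. Section 4 applies the first result to problems without an error bound.

For $T=I$ and $\gamma_k=\lambda_k$, (1.3) is the scheme $x_{k+1}=J^B_{\lambda_k}J^C_{\lambda_k}x_k$ of Passty [4], who proved weak convergence of weighted averages when $(\lambda_k)\in\ell^2\setminus\ell^1$. Constant parameters are treated in [5]. For Lipschitz convex functions, Cai and Diakonikolas [6] bound the objective gap at the last iterate by $N^{-1/2}$, up to a logarithm. Their argument uses function values. We know of no earlier rate for the iterates of (1.3) with general monotone operators under (H1)–(H3).

An unknown stopping time is known to cost a logarithmic factor for the subgradient method [7], and a power for gradient norms in gradient descent [8]. The exponent $1/4$ also occurs for stochastic fixed-point iterations [9], whereas (1.3) has no noise.

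We shall use three standard facts; see [10], and [11] for Fact 3.

**Fact 1.** We have $C_\lambda y\in C(y-\lambda C_\lambda y)$, and $\|C_\lambda y\|\le\|c\|$ for all $c\in Cy$. Under (H1), $M$ and $B+A_\lambda$ are maximal monotone. The graph of a maximal monotone operator is sequentially weakly-strongly closed, and such an operator has a zero if its domain is bounded.

**Fact 2.** The fixed points of $S_\lambda:=J^B_\lambda(I-\lambda A_\lambda)$ are the zeros of $B+A_\lambda$. Both factors of $S_\lambda$ are firmly nonexpansive, so
$$\|S_\lambda x-S_\lambda y\|^2\le\|x-y\|^2-\tfrac12\|(x-S_\lambda x)-(y-S_\lambda y)\|^2. \tag{1.4}$$

**Fact 3.** If $F$ is continuous and monotone on a nonempty compact convex set $K\subset\mathbb R^n$, then $F+N_K$ is maximal monotone.

## 2. THE MAIN CONVERGENCE RESULTS

In this section we assume (H1) and $\Omega\ne\emptyset$, and we take $\gamma_k=\lambda_k$. Put $c_k=C_{\lambda_k}(Tx_k)$ and $r_k=(x_k-x_{k+1})/\lambda_k$. By (1.3) and Fact 1,
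$$r_k-T^*c_k\in Bx_{k+1},\qquad c_k\in C(Tx_k-\lambda_kc_k),\qquad\|c_k\|\le1. \tag{2.1}$$

Our main tool shows that the cost of decreasing the parameter telescopes when the decrease is geometric.

**Proposition 2.1.** *With $q_k=\lambda_{k+1}/\lambda_k$, we have*
$$\|r_{k+1}\|^2\le\|r_k\|^2+(1-q_k)\big(\|c_{k+1}\|^2-\|c_k\|^2\big). \tag{$\star$}$$
*In particular, if $q_k=q\le1$ for $m\le k<n$, then*
$$\|r_n\|^2\le\|r_m\|^2+1-q. \tag{2.2}$$

*Proof.* Let $v=c_{k+1}-c_k$. Monotonicity of $B$ at $x_{k+1}$ and $x_{k+2}$ gives $\langle r_{k+1}-r_k-T^*v,r_{k+1}\rangle\le0$. Hence $\|r_{k+1}\|\le\|r_k+T^*v\|$. Monotonicity of $C$ and (2.1) give $\langle v,Tr_k\rangle\le\langle v,c_k-q_kc_{k+1}\rangle$. Therefore
$$\begin{aligned}\|r_{k+1}\|^2&\le\|r_k\|^2+2\langle v,c_k\rangle+\|v\|^2-2q_k\langle v,c_{k+1}\rangle\\&=\|r_k\|^2+(1-q_k)\big(\|c_{k+1}\|^2-\|c_k\|^2\big)-q_k\|v\|^2.\end{aligned}$$
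This proves $(\star)$. Summing and using $\|c_n\|\le1$ gives (2.2). $\square$

Next we transfer the error bound to the smoothed operator, by the Brøndsted–Rockafellar argument for enlargements of monotone operators; see [12].

**Proposition 2.2.** *Let $w\in(B+A_\lambda)x$. Then*
$$\langle w-w',x-p\rangle\ge-\lambda/4\qquad\text{whenever }w'\in Mp. \tag{2.3}$$
*If (H3) holds, $\alpha>0$ and $\|w\|+\alpha\le\delta$, then*
$$d(x)\le\frac{\lambda}{4\alpha}+\sigma(\|w\|+\alpha)^\eta. \tag{2.4}$$
*Moreover, there is $w_k\in(B+A_{\lambda_k})x_{k+1}$ with $\|w_k\|\le\|r_k\|$.*

*Proof.* Let $c=C_\lambda(Tx)$, and choose $c'\in C(Tp)$ with $w'-T^*c'\in Bp$. By monotonicity of $B$, and then of $C$,
$$\langle w-w',x-p\rangle\ge\langle c-c',Tx-Tp\rangle\ge\lambda\langle c-c',c\rangle\ge-\lambda\|c'\|^2/4.$$
This gives (2.3).

Now take $\mu=\lambda/(4\alpha^2)$, $p=J^M_\mu(x+\mu w)$ and $w'=w+(x-p)/\mu\in Mp$. Then (2.3) yields $\|x-p\|\le\lambda/(4\alpha)$, and so $\|w'-w\|\le\alpha$. Applying (H3) at $p$ proves (2.4).

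Finally, set $w_k=r_k-A_{\lambda_k}x_k+A_{\lambda_k}x_{k+1}$. The inclusion follows from (2.1). The norm bound holds because $I-\lambda_kA_{\lambda_k}$ is nonexpansive. $\square$

Given $N\ge4$, let $m=\lfloor N/2\rfloor-1$ and
$$\lambda_k=1\quad(0\le k\le m),\qquad\lambda_k=N^{-(k-m)/\lceil N/2\rceil}\quad(m\le k\le N-1). \tag{2.5}$$
Thus $\lambda_{N-1}=1/N$. This choice uses none of $\eta,\sigma,\delta,D$. Geometric stepsizes are classical for subgradient methods [13]; here they are suggested by $(\star)$.

**Proposition 2.3.** *There is $N_0=N_0(\eta,\sigma,\delta,D)$ such that, for $N\ge N_0$ and every problem in $\mathcal P$, the parameters (2.5) give*
$$d(x_N)\le2\sigma\Big(\frac{\log N}{N}\Big)^{\eta/2}.$$

*Proof.* We first find a zero of $B+A_1$. Fix $x^*\in\Omega$. For $\mu\ge\delta^{-2}$, let
$$p_\mu=J_\mu^{B+A_1}x^*,\qquad v_\mu=(x^*-p_\mu)/\mu\in(B+A_1)p_\mu.$$
Testing (2.3) against $0\in Mx^*$ gives $\mu\|v_\mu\|^2\le1/4$, so $\|v_\mu\|\le\delta/2$. By (2.4) with $\alpha=\delta/2$, and by (H2),
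$$\|p_\mu-x_0\|\le R:=D+\frac1{2\delta}+\sigma\delta^\eta.$$
As $\mu\to\infty$ we have $v_\mu\to0$. By Fact 1, a weak cluster point $\bar x$ of $(p_\mu)$ is a zero of $B+A_1$, and $\|\bar x-x_0\|\le R$.

Inequality (1.4) with $y=\bar x$ gives $\sum_{k=0}^m\|r_k\|^2\le2R^2$. These terms are nonincreasing by $(\star)$, and $m+1\ge N/3$. Hence $\|r_m\|^2\le6R^2/N$. The ratio $q$ in the second part of (2.5) satisfies $1-q\le\log(1/q)\le2\log N/N$, so (2.2) yields
$$\|r_{N-1}\|^2\le\frac{6R^2+2\log N}{N}. \tag{2.6}$$
For large $N$ we may apply (2.4) to $w_{N-1}$, with $\lambda=1/N$ and $\alpha=N^{-1/2}$. We obtain
$$d(x_N)\le\frac1{4\sqrt N}+\sigma\Big(\frac{1+\sqrt{6R^2+2\log N}}{\sqrt N}\Big)^{\eta}=\big(2^{\eta/2}+o(1)\big)\,\sigma\Big(\frac{\log N}N\Big)^{\eta/2},$$
where the $o(1)$ term depends only on $N$ and the constants of the class. $\square$

We turn to bounds valid at every step, for which we need two more estimates. Let $x^*\in\Omega$, and choose $c^*\in C(Tx^*)$ with $-T^*c^*\in Bx^*$. By (2.1) and monotonicity,
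$$\langle r_k,x_{k+1}-x^*\rangle\ge\langle c_k-c^*,Tx_{k+1}-Tx^*\rangle\ge\lambda_k\langle c_k-c^*,c_k-Tr_k\rangle.$$
Since $x_k=x_{k+1}+\lambda_kr_k$ and $\|r_k\|^2-2\langle c_k-c^*,Tr_k\rangle\ge-\|c_k-c^*\|^2$, it follows that
$$\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2\ge\lambda_k^2\big(\|c_k\|^2-\|c^*\|^2\big)\ge-\lambda_k^2. \tag{2.7}$$

The second estimate states that, if $h\ge1$ is an integer and $\lambda_k=\lambda$ for $m\le k<m+h^2$, then
$$\|r_{m+h^2-1}\|\le\frac{5\,d(x_m)}{\lambda h}+\frac{5}{2\sqrt h}. \tag{2.8}$$
To prove it, we compare an orbit with its shifts, in the spirit of [14]. Put $u_k=S_\lambda^kx_m$ and $v_k=u_k-u_{k+1}$ for all $k\ge0$. Applying (2.7) to this orbit, with $x^*$ the projection of $x_m$ onto $\Omega$, we get
$$\|u_i-u_0\|\le\Delta:=2d(x_m)+\lambda\sqrt h\qquad(0\le i\le h).$$
For these $i$, (1.4) applied to the pairs $(u_k,u_{k+i})$ gives $\|u_k-u_{k+i}\|\le\Delta$ and $\sum_k\|v_k-v_{k+i}\|^2\le2\Delta^2$. Now
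$$v_k=\frac{u_k-u_{k+h}}h+\frac1h\sum_{i=0}^{h-1}(v_k-v_{k+i}).$$
Since $\|v_k\|$ is nonincreasing, Minkowski's inequality yields
$$h\|v_{h^2-1}\|\le\Big(\sum_{k<h^2}\|v_k\|^2\Big)^{1/2}\le(1+\sqrt2)\Delta\le\tfrac52\Delta,$$
which is (2.8).

**Proposition 2.4.** *There are a constant $L$ and a nonincreasing sequence $(\lambda_k)$ of order $k^{-(1+\eta)/4}$, both depending only on $\eta,\sigma,\delta,D$, such that for every problem in $\mathcal P$,*
$$d(x_k)\le Lk^{-\eta/4}\qquad\text{for all }k\ge1.$$
*Here (H2) may be weakened to $\Omega\neq\emptyset$ and $d(x_0)\le D$.*

*Proof.* Put $a_j=2^{-j}$, $n_j=16^j$ and $\mu_j=100\sigma a_j^{1+\eta}$. Choose $j_0\ge1$ with $20a_{j_0}\le\delta$. We start with the constant parameter $\mu_{j_0}$. By (2.8), there is an index $k_{j_0}$, depending only on the constants of the class, such that $\|r_{k_{j_0}}\|\le10a_{j_0}$.

For $j\ge j_0$, set $k_{j+1}=k_j+2n_j$. Let $\lambda_k=\mu_j$ on $[k_j,k_j+n_j]$, and let $\lambda_k$ decrease geometrically from $\mu_j$ to $\mu_{j+1}$ on $[k_j+n_j,k_{j+1}]$. If $k\in[k_j,k_{j+1}]$ and $\|r_k\|\le10a_j$, then (2.4) with $\alpha=10a_j$ gives
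$$d(x_{k+1})\le\frac{\mu_j}{40a_j}+\sigma(20a_j)^\eta\le23\sigma a_j^\eta. \tag{2.9}$$

Suppose that $\|r_{k_j}\|\le10a_j$. By $(\star)$, this bound persists on $[k_j,k_j+n_j]$. Using (2.9) at $k=k_j$, and (2.8) with $m=k_j+1$ and $h=4^j$, we find
$$\|r_{k_j+n_j}\|\le\tfrac{115}{100}a_j+\tfrac52a_j\le4a_j.$$
On $[k_j+n_j,k_{j+1}]$ we have $1-q\le(1+\eta)(\log2)/n_j\le2a_j^4$. There, (2.2) gives $\|r_k\|\le5a_j=10a_{j+1}$.

By induction, (2.9) holds for all $j\ge j_0$ and all $k\in[k_j,k_{j+1}]$. Since $k_j$ has order $16^j$, this is the required rate. The iterates with $k\le k_{j_0}$ are controlled by (2.7). $\square$

## 3. THE LOWER BOUNDS

We now allow all admissible parameters, and our examples have $T=I$. The main ones use a coordinate that records the stepsize.

Let $H=E\times\mathbb R$, where $E=\mathbb R$ or $E=\mathbb C\simeq\mathbb R^2$, and write $x=(z,t)$. Let $C$ be the subdifferential of $(z,t)\mapsto\max(t,0)$. Let $B=F+N_K$, where $K=Z\times[0,\bar t]$, the set $Z$ is compact and convex, and $F$ is continuous and monotone on $K$ with last component in $[-\frac78,-\frac34]$. For $x_0\in K$, hypothesis (H1) holds, and
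$$w\in M(z,t),\ t>0\quad\Longrightarrow\quad\|w\|\ge\tfrac18, \tag{3.1}$$
$$t_{k+1}<\bar t\quad\Longrightarrow\quad t_{k+1}\ge\gamma_k/4. \tag{3.2}$$
Indeed, in (3.1) the last component of $w$ is at least $1-\frac78$. For (3.2), note that $C_{\lambda_k}x_k=(0,\kappa)$ with $\kappa=\min(1,t_k/\lambda_k)$, so $t_k\ge\lambda_k\kappa\ge\gamma_k\kappa/2$. If $t_{k+1}<\bar t$, the vectors of $N_K(x_{k+1})$ have nonpositive last component. Hence $t_{k+1}\ge t_k-\gamma_k\kappa+\frac34\gamma_k\ge\gamma_k/4$.

To check membership in $\mathcal P$, we shall verify that $0\in M0$ and that, for a suitable $a>0$,
$$\|x\|\le\sigma a^\eta\min\big(1,\|w\|/a\big)\qquad\text{whenever }w\in Mx. \tag{3.3}$$
This implies $\Omega=\{0\}$ and (H3), whatever $\delta$ is. It implies (H2) when $\sigma a^\eta\le D$.

**Proposition 3.1.** *Let $N\ge3000$ satisfy $\sigma(\log N/N)^{\eta/2}\le D$. There is a problem of $\mathcal P$ in $\mathbb R^3$, with a unique solution, such that every admissible choice of parameters gives*
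$$\min_{0\le k\le N}d(x_k)\ge\frac{\sigma}{100}\Big(\frac{\log N}N\Big)^{\eta/2}.$$

The example is a rotation that is switched off when $t$ is large. Small steps hardly damp the rotation, and by (3.2) large steps do not see it. Monotonicity forces some damping wherever the angular speed changes. We keep this damping small by spreading the change over many scales, with the logarithmic cutoff familiar from potential theory.

*Proof.* Let $a,\rho>0$, $\ell\ge2$ and $s\ge16a\rho$; their values are chosen below. Take $Z=\{z\in\mathbb C:|z|\le\rho\}$, $\bar t=s(e^\ell-1)$ and $x_0=(\rho,0)$. Define
$$\varphi(t)=1-\frac1\ell\log\Big(1+\frac ts\Big),\qquad g(t)=\varphi(t)^2\Big(\frac{16a^2}{\ell(t+s)}+i\,\frac a\rho\Big),$$
$$F(z,t)=\Big(g(t)z,\ -\frac34-\frac{\varphi(t)}8\Big).$$
On $[0,\bar t]$, the function $\varphi$ decreases from $1$ to $0$.

*Monotonicity.* Write $u=t+s$, so that $\varphi'=-1/(\ell u)$. Using $\ell\ge2$ and $u\ge16a\rho$, we get
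$$\rho|\operatorname{Im}g'|=\frac{2a\varphi}{\ell u},\qquad\rho|\operatorname{Re}g'|=\frac{16a^2\rho\,\varphi}{\ell u^2}\Big(\varphi+\frac2\ell\Big)\le\frac{2a\varphi}{\ell u}.$$
Thus $\rho|g'|\le\sqrt8\,a\varphi/(\ell u)$. At any point of $K$, the quadratic form of the Jacobian of $F$ in a direction $(\zeta,\tau)$ is therefore at least
$$\frac{16a^2\varphi^2}{\ell u}|\zeta|^2-\frac{\sqrt8\,a\varphi}{\ell u}|\zeta||\tau|+\frac{\tau^2}{8\ell u}=\frac1{\ell u}\Big(4a\varphi|\zeta|-\frac{|\tau|}{\sqrt8}\Big)^2\ge0.$$
Since $K$ is convex, $F$ is monotone on $K$.

*The iterates.* If $|z_{k+1}|=\rho$, then $|z_{k+1}|\ge|z_k|$. Otherwise $N_Z(z_{k+1})=\{0\}$, and
$$z_k=\big(1+\gamma_kg(t_{k+1})\big)z_{k+1}.$$
If $t_{k+1}=\bar t$, then $g(t_{k+1})=0$. If not, $\gamma_k\le4t_{k+1}$ by (3.2). In both cases,
$$0\le\gamma_k\operatorname{Re}g(t_{k+1})\le\frac{64a^2}\ell,\qquad0\le\gamma_k\operatorname{Im}g(t_{k+1})\le\frac{4ase^\ell}\rho.$$
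Since $|1+\xi+i\theta|\le e^{\xi+\theta^2/2}$ for $\xi\ge0$, we conclude that
$$|z_k|\ge\rho\exp\Big(-k\Big[\frac{64a^2}\ell+8\Big(\frac{ase^\ell}\rho\Big)^2\Big]\Big). \tag{3.4}$$

Now choose
$$\ell=\frac{\log N}4,\qquad a^2=\frac\ell{128N},\qquad\rho=\frac{\sigma a^\eta}2,\qquad s=16a\rho.$$
Then $\ell\ge2$, $a\le\frac18$ and $64a^2/\ell=1/(2N)$. Moreover,
$$\frac{ase^\ell}{\rho}=\frac{\ell e^\ell}{8N}\le\frac{e^{2\ell}}{8N}=\frac1{8\sqrt N}.$$
For $k\le N$, (3.4) gives
$$|z_k|\ge e^{-5/8}\rho\ge\frac\sigma4\Big(\frac{\log N}{512N}\Big)^{\eta/2}\ge\frac\sigma{100}\Big(\frac{\log N}N\Big)^{\eta/2}.$$

*The error bound.* We have $0\in M0$, because $F(0)=(0,-\frac78)$ and $C(0)=\{0\}\times[0,1]$. Since $(16ae^\ell)^2=2\ell e^{-2\ell}\le1$, we have $\bar t\le\rho$. Hence $\|x\|\le2\rho=\sigma a^\eta$ on $K$.

Let $w\in M(z,t)$. If $t>0$, then $\|w\|\ge a$ by (3.1). If $t=0$, the first component of $w$ is $(g(0)+\nu)z$ for some real $\nu\ge0$, so $\|w\|\ge a|z|/\rho$. Thus (3.3) holds in both cases. $\square$

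The problem just constructed depends on $N$ but not on the parameters. The bound therefore covers every adaptive rule, even one that knows $B$, $C$ and the solution. We next show that Proposition 2.4 is also sharp.

**Proposition 3.2.** *(i) Fix an admissible sequence of parameters, and let $E_k$ be the supremum of $d(x_k)$ over the problems of $\mathcal P$ in $\mathbb R^2$. Then*
$$\limsup_{k\to\infty}k^{\eta/4}E_k>0.$$

*(ii) There is a single problem of $\mathcal P$, in $\ell^2$, for which no admissible sequence gives $d(x_k)=O(k^{-\beta})$ with $\beta>\eta/4$.*

*Proof.* Put $\Gamma_n=\sum_{k<n}\gamma_k^2$ and, for $a>0$, put $\rho=\sigma a^\eta/2$. We use two families of planar problems. Fast convergence requires $\Gamma_n$ to be large on the first family and small on the second.

The problem $P(a)$ is a rotation, the classical slow example for proximal iterations [15]. Take $H=\mathbb C$, $C=0$, $Bz=i(a/\rho)z+N_{\{|z|\le\rho\}}(z)$ and $x_0=\rho$. Then (3.3) holds and $x_{k+1}=x_k/(1+i\gamma_ka/\rho)$. Hence
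$$|x_n|\ge\tfrac12\sigma a^\eta\exp\big(-2\sigma^{-2}a^{2-2\eta}\,\Gamma_n\big). \tag{3.5}$$

The problem $Q(a,\theta)$ is defined for $8a\le\theta\le1$. In the setting of (3.1)–(3.2), take
$$K=[0,\rho]^2,\qquad F(z,t)=\Big(\frac a\theta-\frac t{8\rho},\ \frac z{8\rho}-\frac78\Big),\qquad x_0=0,$$
and then multiply both $B$ and $C$ by $\theta$. The map $F$ is monotone because its linear part is skew, and $0\in M0$. If $w\in Mx$ and $x\ne0$, then $\|w\|\ge a$. For $t>0$ this follows from (3.1), and for $t=0<z$ it follows from the first component. So (3.3) holds.

Multiplying the operators by $\theta$ amounts to multiplying the parameters by $\theta$. If $\|x_{k+1}\|<\rho$, then (3.2) gives $t_{k+1}\ge\theta\gamma_k/4$, and consequently
$$z_{k+1}\ge z_k-a\gamma_k+\frac{\theta\gamma_kt_{k+1}}{8\rho}\ge z_k-a\gamma_k+\frac{\theta^2\gamma_k^2}{32\rho}.$$
Suppose that $\|x_{k+1}\|<\rho$ for all $n\le k<2n$, and that $a^2n\ge1$. Write $X=\Gamma_{2n}-\Gamma_n$. Summing and using the Cauchy–Schwarz inequality gives $\theta^2X/(32\rho)\le\rho+a\sqrt{nX}$. It follows that
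$$\Gamma_{2n}-\Gamma_n\le\frac{64\rho^2}{\theta^2}+\frac{1024a^2\rho^2n}{\theta^4}\le272\,\sigma^2\theta^{-4}a^{2+2\eta}\,n. \tag{3.6}$$

(i) Suppose that $E_k=o(k^{-\eta/4})$. For each $\varepsilon>0$ and all large $n$, the problem $Q(\varepsilon n^{-1/4},1)$ lies in $\mathcal P$ and satisfies the conditions of (3.6). Since $\varepsilon$ is arbitrary, $\Gamma_{2n}-\Gamma_n=o(n^{(1-\eta)/2})$. We sum this over dyadic blocks.

If $\eta<1$, we obtain $\Gamma_n=o(n^{(1-\eta)/2})$. Then (3.5) with $a=n^{-1/4}$ gives $E_n\ge(\sigma/2-o(1))n^{-\eta/4}$. If $\eta=1$, we obtain $\Gamma_n=o(\log n)$. Then (3.5) with a small fixed $a$ gives $E_n\ge n^{-o(1)}$. Both conclusions contradict the assumption.

(ii) Take the Hilbert direct sum of the problems $P(2^{-j})$ and $Q(2^{-j},1/j)$ over $j\ge6$. The blockwise resolvents are nonexpansive and send $0$ to a square-summable sequence. They therefore act on the direct sum, and both operators are maximal monotone by Minty's theorem.

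Since $\sum_{j\ge6}j^{-2}\le1$, the operator $C$ is everywhere defined and bounded by $1$. At $x_0$ and at $0$, the $j$th blocks of $B$ contain vectors of norm $O(1/j)$. Hence (H1) holds, and $0\in M0$.

Now sum the squares of (3.3) over the blocks. For $\eta=1$ this gives $\|x\|\le\sigma\|w\|$. For $\eta<1$ it gives
$$\|x\|^2\le2\sigma^2\sum_j4^{-j\eta}\min(1,4^j\|w\|^2)\le L_\eta\,\sigma^2\|w\|^{2\eta},$$
with $L_\eta$ depending only on $\eta$, as one sees by splitting the sum at $2^{-j}=\|w\|$. Also, $\|x_0\|$ is proportional to $\sigma$. Building the blocks with a sufficiently small constant in place of $\sigma$ thus produces a problem in $\mathcal P$.

Suppose that $\|x_k\|=O(k^{-\beta})$ with $\beta>\eta/4$. Choose $b\in(\frac14,\frac12)$ with $\eta b<\beta$. For large $n$, (3.6) applies to the block $Q(2^{-j},1/j)$ with $n^{-b}\le2^{-j}<2n^{-b}$, and gives
$$\Gamma_{2n}-\Gamma_n=O\big(n^{1-2b(1+\eta)}\log^4n\big).$$
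The exponent is strictly less than $(1-\eta)/2$. Hence $\Gamma_n=O(n^{(1-\eta)/2})$, also when $\eta=1$. Applying (3.5) to a block with $2^{-j}$ of order $n^{-1/4}$, we get $\liminf n^{\eta/4}\|x_n\|>0$, a contradiction. $\square$

**Remark 3.1.** For $T=I$, one could strengthen (H3) to the literal analogue of (1.2):
$$d(x)\le\sigma'\|v\|^\eta\quad\text{whenever }v=x-J_1^B(x-c),\ c\in Cx,\ \|v\|\le1. \tag{3.7}$$
This does not restore the rates of [1]. In the construction of Proposition 3.1, take instead
$$\ell=2+\tfrac{1-\eta}4\log N,\qquad a^2=\frac{\ell}{128N},\qquad\rho=\frac{a^\eta}{16},\qquad s=a.$$
With constants depending only on $\eta$, we have $ase^\ell/\rho=O(N^{-1/2})$ and $\operatorname{diam}K=O(a^\eta)$. By (3.4), $d(x_N)$ is at least a constant times $a^\eta$.

To check (3.7), write $x-v=(z,t)\in K$. If $\|v\|\ge a$, then $\|x\|\le\|v\|+\operatorname{diam}K=O(\|v\|^\eta)$. Suppose that $\|v\|<a$. Then $t\le\|v\|$, since otherwise $c=(0,1)$ and $v\in M(z,t)$, contrary to (3.1). Hence $\varphi(t)\ge\frac12$ and $\|v\|\ge a|z|/(4\rho)$, which gives $\|x\|\le3\|v\|^\eta$.

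So under (3.7), with a suitable $\sigma'=\sigma'(\eta)$, the lower bound of order $(\log N/N)^{\eta/2}$ persists for $\eta<1$. For $\eta=1$ we obtain a lower bound of order $N^{-1/2}$. We do not claim Proposition 3.2 under (3.7).

## 4. NULL-POINT PROBLEMS WITHOUT AN ERROR BOUND

Without (H3), we measure accuracy by the residual $\|x-J_1^Mx\|$, which vanishes exactly on $\Omega$. The next result covers, for instance, continuous monotone variational inequalities over a compact convex subset of $\mathbb R^n$ with an additional term $f(Tx)$, where $f$ is convex and Lipschitz.

**Proposition 4.1.** *Assume (H1), and assume that $\operatorname{dom}B$ lies in the closed ball of radius $D$ about $x_0$. For $N\ge4$, the parameters $\gamma_k=\lambda_k$ of (2.5) give*
$$\|x_N-J_1^Mx_N\|\le\frac{\frac12+\sqrt{6D^2+2\log N}}{\sqrt N}.$$
*Conversely, for each $D>0$ and all large $N$, there is such a problem in $\mathbb R^3$ for which every admissible choice of parameters gives*
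$$\min_{0\le k\le N}\|x_k-J_1^Mx_k\|\ge\frac1{200}\sqrt{\frac{\log N}N}.$$

*Proof.* By Fact 1, $\Omega\neq\emptyset$ and $B+A_1$ has a zero within distance $D$ of $x_0$. So (2.6) holds with $R=D$. Let $p=J_1^Mx_N$ and $v=x_N-p\in Mp$. By (2.3),
$$\|v\|^2\le\|w_{N-1}\|\,\|v\|+\frac1{4N}.$$
Hence $\|v\|\le\|r_{N-1}\|+1/(2\sqrt N)$, which proves the upper bound.

For the converse, take the problem of Proposition 3.1 with $\eta=\sigma=1$. The diameter of its domain tends to $0$ as $N\to\infty$. For any $x$, (3.3) applied at $J_1^Mx$ gives $\|J_1^Mx\|\le\|x-J_1^Mx\|$. Thus $d(x)\le2\|x-J_1^Mx\|$, and Proposition 3.1 gives the claim. $\square$

**Remark 4.1.** All our lower bounds concern the iterates of (1.3). They make no assertion about averages of these iterates, or about splitting methods that keep a dual variable.
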